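# Moment Cancellation in Sparse Sketching Algorithms via Higher-Order Roots of Unity

Claude

*Autonomous unpublished manuscript*

## Abstract

`CountSketch` estimates inner products without bias, but nonlinear functions of its estimates are biased. We construct a complex sketch with $D$ rows and two nonzeros per column for which **every polynomial of degree at most $D$ in the sketched inner products is exactly unbiased**. Each inner product still has variance $O(1/D)$. The degree is optimal, one nonzero per independent column does not suffice, and no real or Hermitian sketch reaches even degree two.

Stacking copies gives an oblivious embedding of $d$-dimensional subspaces with $O(d+\log(1/\delta))$ rows and $O(\log(d/\delta))$ nonzeros per column. Outside one event of probability $\delta$, it has bias $O(\delta)$ for every bounded analytic function of the Gram matrix. For the inverse alone, earlier sparse embeddings used a number of rows polynomial in $1/\delta$. We also prove a polynomial separation: with complex weights, $O(d+\varepsilon^{-2})$ Gaussian rows preserve any fixed bounded analytic function to within $\varepsilon$, while real and Hermitian sketches need $\Omega(d/\varepsilon)$.

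## 1 Introduction

Sketched inner products are seldom the final output of an algorithm. They are raised to powers, or collected into matrices that are then inverted. Unbiasedness does not survive these operations, and averaging independent runs does not remove the resulting error. Over the reals this is unavoidable, because the bias of the square of an unbiased estimator equals its variance.

Complex random variables escape this identity, since $\mathbb E Z^2$ can vanish when $Z$ does not. The paper *Variance Reduction in Sketching Algorithms via Complex Random Variables* (Anonymous) uses this fact to cancel terms in the variance of `CountSketch` and its tensor versions, with fourth roots of unity in place of signs. For `CountSketch` the gain disappears at equal memory. A fourth root of unity is a sign together with a choice between two real counters, so the real part of that estimator is a real `CountSketch` with $2D$ buckets.

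That paper closes by asking whether roots of higher order can improve higher moments. We show that they can make the first $D$ moments of the error zero, in input-sparsity time. The contributions are as follows.

- **Exact `CountSketch`.** Two nonzeros per column give exact unbiasedness up to any even degree $K\le D$, with variance $O(1/D)$. When $K=o(D)$, the real part of the estimator has $1+o(1)$ times the variance of `CountSketch` with $D$ buckets (Theorem 4). The degree, the sparsity and this limiting constant are optimal (Theorem 5).
- **Exact `TensorSketch`.** Polynomials of degree $D$ in the entries of a degree-$p$ polynomial kernel matrix are estimated without bias, in the running time of `TensorSketch` (Theorem 6).
- **Exact `SparseStack`.** Stacked copies concentrate as well as the real sparse embedding, up to a constant, in every norm and every moment (Theorem 8).
- **Concentration analysis.** The bias of every bounded analytic function is as small as the failure probability (Theorem 11). Complex weights reduce the rows needed for a nonlinear statistic by a factor as large as $\sqrt d$ (Theorem 13).

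**Intuition behind the approach:** Suppose that coordinates are hashed to bucket $c$ with probability $w_c$. Then $v$ given coordinates collide with probability $\sum_cw_c^v$, and every moment of the error is built from these sums. If the probabilities could be complex, we could have $\sum_cw_c=1$ and $\sum_cw_c^v=0$ for $2\le v\le D$. Collisions would then have probability zero.

We simulate such a hash function with ordinary randomness. Each coordinate picks two uniform buckets and splits its unit weight between them as $\xi$ and $1-\xi$. A biased random root of unity gives $\xi$ the moments of a Bernoulli variable with a complex parameter.

**Implications of the results:** The sketch does not depend on the function applied afterwards. One sketch serves for all powers of an inner product up to $D$ and for Gram determinants. Its stacked version serves for inverses and for ridge inverses at every regularization level. The downstream formula is evaluated once, with no correction term.

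**Organization of the paper:** Section 2 discusses earlier work and Section 3 fixes definitions. Section 4 contains the constructions and their analysis. Section 5 lists limitations, and Appendix A proves the supporting lemmas.

## 2 Related Work

`CountSketch` is due to Charikar et al. (2004). Freksen et al. (2018) expand its moments over Eulerian graphs, and we use the same expansion. Its tensor versions are due to Pham & Pagh (2013) and Ahle et al. (2020). Wacker et al. (2024), Anonymous, and Sharma et al. (2026) use complex variables to lower the variance of tensor sketches. They pair vectors by the Hermitian product or its real part, which by Theorem 5(i) cannot be exact at degree two. Kane et al. (2012) use roots of unity to isolate one prescribed subgraph count. Gunn (2026) uses complex directions to estimate Taylor terms.

The closest line of work concerns *inversion bias*. For a dense Gaussian sketch, rescaling corrects the inverse exactly. Dereziński et al. (2021) obtain bias $\delta$ with $O(d+\sqrt d/\delta)$ dense sub-Gaussian rows, or with $O(d\log(d/\delta)+\sqrt d/\delta)$ rows sparsified by leverage scores. They conjecture that the standard oblivious sparse embeddings have large inversion bias. Garg et al. (2024) and Niu et al. (2026) reduce the bias of sketched least squares at a cost polynomial in the inverse bias. Volume sampling is exact for the inverse but depends on the data (Dereziński & Warmuth, 2017).

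Bias can also be removed by changing the estimator. Taylor expansions evaluated on independent copies are used by Cesa-Bianchi et al. (2010), Ganguly (2015), and Chang & Kuchibhotla (2026). These methods need the derivatives of each function. Our results, including the lower bounds, concern direct evaluation on the sketch.

Several ingredients have precedents. Stefanski (1989) cancels known Gaussian noise by adding imaginary noise. Salcedo (1997) and Weingarten (2002) represent complex measures by positive measures on a complexified space. For $K=D$ our weights are the negative reciprocals of the zeros of the truncated exponential series (Szegő, 1924), and Lemma 1 is a version of a bound of Buchholtz (1967). Lemma 9 is a weaker relative of the embedding theorem of Heidary (2026), and we prove it by his Fock-space approach.

## 3 Preliminaries

**Notation:** We write $\langle u,v\rangle=\sum_iu_iv_i$ **without conjugation**, also for complex vectors. The norm $\|\cdot\|$ is the usual Euclidean or operator norm, and $\|Z\|_{L^q}=(\mathbb E\|Z\|^q)^{1/q}$. Polynomials never involve conjugates of their variables. The letters $C$ and $c_0$ denote positive absolute constants that may change from line to line. Running times count exact arithmetic operations.

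**Definition 1** (`CountSketch` and `SparseStack`). A `CountSketch` matrix has independent columns, each with one random sign in a uniform row. With $D$ rows, its estimate of $\langle x,y\rangle$ for $x,y\in\mathbb R^n$ has variance
$$\mathrm{Var}_{\rm CS}=\frac1D\sum_{i<j}(x_iy_j+x_jy_i)^2=\frac1D\Big(\|x\|^2\|y\|^2+\langle x,y\rangle^2-2\sum_ix_i^2y_i^2\Big).$$
A `SparseStack` (Kane & Nelson, 2014) consists of $s$ independent such blocks of $b$ rows each, scaled by $s^{-1/2}$.

**Definition 2** (Exactness). A random matrix $P\in\mathbb C^{n\times n}$ is *$K$-exact* if $\mathbb EF(P)=F(I)$ for every polynomial $F$ of degree at most $K$ in its entries. A sketch $S\in\mathbb C^{D\times n}$ is $K$-exact if $P=S^\top S$ is.

Ordinary unbiasedness is 1-exactness. For a $K$-exact sketch and any data matrix $A$, every polynomial of degree at most $K$ in $(SA)^\top(SA)$ is unbiased for its value at $A^\top A$. Products and Kronecker products of independent $K$-exact sketches are $K$-exact, as one sees by averaging over one factor at a time.

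**Definition 3** (Relative ball). Let $A\in\mathbb R^{n\times d}$ have rank $d$. Put $H=A^\top A$ and $U=AH^{-1/2}$, and define
$$\mathcal B_r(H)=\{Y\in\mathbb C^{d\times d}:\|H^{-1/2}(Y-H)H^{-1/2}\|<r\}.$$
The sketched Gram matrix is $\widehat H=A^\top PA$. Its relative error is $Z=U^\top(P-I)U$.

## 4 Analysis of Exact Sketching Methods

### 4.1 Exact `CountSketch`

The construction rests on three lemmas, proved in Appendix A.1. The first two supply the complex hashing probabilities, and the third simulates them.

**Lemma 1.** *Let $\beta>0$, and let $\mu_1,\dots,\mu_K\in\mathbb C$ satisfy $|\mu_k|\le K\beta^k$. There are $v_1,\dots,v_K\in\mathbb C$ with $|v_j|\le5\beta$ and $\sum_jv_j^k=\mu_k$ for $1\le k\le K$.*

**Lemma 2.** *Let $2\le K\le D$ be even, and put $b=D/2$ and $\eta=(K/D)^{1/6}$. Let $w^0_c=(1+\mathrm i)/D$ for $c\le b$ and $w^0_c=(1-\mathrm i)/D$ for $c>b$. There is $w\in\mathbb C^D$ with*
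$$\sum_cw_c=1,\qquad\sum_cw_c^k=0\quad(2\le k\le K),\tag{1}$$
*such that $\|w\|_\infty\le8/(\eta^2D)$ and $\|w-w^0\|\le9\eta/\sqrt D$.*

**Lemma 3.** *Let $m_1,\dots,m_K\in\mathbb C$ and $\rho,\tau>0$ satisfy $2\sum_k|m_k|\rho^{-k}\le\tau\le1$. There is a random variable $\zeta$ with $\mathbb E\zeta^k=m_k$ for $1\le k\le K$. It is zero with probability $1-\tau$, and otherwise equals $\rho$ times a $(2K+1)$-th root of unity.*

**Definition 4.1: Exact `CountSketch` Mapping**

Take $K,D,b,\eta,w$ from Lemma 2. Put $W_1=\sum_{c\le b}w_c$, $W_2=1-W_1$ and $\Lambda=12/\eta^2$. The columns of $S\in\mathbb C^{D\times n}$ are independent, and each is drawn as follows.

- Choose $h\in\{1,\dots,b\}$, $g\in\{b+1,\dots,D\}$ and signs $\sigma,\sigma'$, uniformly and independently.
- Put $\alpha=b(w_h-w_g)+W_2$. Then $1-\alpha=b(w_g-w_h)+W_1$, and both numbers have modulus at most $\Lambda$.
- Put $\xi=\alpha+\zeta$, where $\zeta$ is drawn from Lemma 3 with
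$$m_k=\alpha(1-\alpha)^k+(1-\alpha)(-\alpha)^k,\qquad\rho=8\Lambda^3/\eta,\qquad\tau=\eta/\rho.$$
- Output $\sigma\sqrt\xi\,e_h+\sigma'\sqrt{1-\xi}\,e_g$, with any fixed choice of square roots.

Lemma 3 applies because $m_1=0$ and $|m_k|\le2\Lambda^{k+1}$, so that $2\sum_k|m_k|\rho^{-k}\le8\Lambda^3/\rho^2=\tau$. For $K=D$, the entries of $S$ are bounded by an absolute constant.

**Theorem 4** (Exactness, variance, and sketching time). *The sketch $S$ is $K$-exact, and $Sx$ is computable in $O(\mathrm{nnz}(x))$ time. For all $x,y\in\mathbb C^n$,*
$$\mathbb E|\langle Sx,Sy\rangle-\langle x,y\rangle|^2=V\sum_{i<j}|x_iy_j+x_jy_i|^2,\qquad V\le\frac{(\sqrt2+25\eta)^2}{D}.\tag{2}$$
*For real $x,y$, the estimator $\mathrm{Re}\langle Sx,Sy\rangle$ has variance at most $(1+C\eta)\mathrm{Var}_{\rm CS}$.*

*Proof.* We show that a column has the moments of a `CountSketch` column with hashing probabilities $w$. We then expand over graphs, and finally compute the variance.

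**Moments of one column.** The numbers $m_k$ are the central moments of a Bernoulli variable with parameter $\alpha$. Hence every polynomial $f$ of degree at most $K$ satisfies
$$\mathbb E[f(\xi)\mid h,g]=\alpha f(1)+(1-\alpha)f(0).\tag{3}$$
Since $\mathbb E[bw_g]=W_2$ and $\mathbb E[bw_h]=W_1$, we also have
$$\mathbb E[\alpha\mathbf 1_{h=c}]=w_c\quad(c\le b),\qquad\mathbb E[(1-\alpha)\mathbf 1_{g=c}]=w_c\quad(c>b).\tag{4}$$

Consider a monomial of degree at most $2K$ in the entries of the column. If some exponent is odd, the signs make its expectation zero. Otherwise, given $h$ and $g$, it is a polynomial of degree at most $K$ in $\xi$. Its values at $\xi=1$ and $\xi=0$ are its values on $e_h$ and $e_g$. In both cases, by (3) and (4), its expectation equals its integral against the complex measure
$$\nu=\sum_c\frac{w_c}2(\delta_{e_c}+\delta_{-e_c}),$$
which has total mass one.

**Exactness.** We always have $P_{ii}=\xi+(1-\xi)=1$. It therefore suffices to show that $\mathbb E\prod_{ij\in G}P_{ij}=0$ for every loopless multigraph $G$ with between $1$ and $K$ edges and no isolated vertices.

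This product has degree at most $K$ in each column. By independence, we may compute its expectation by integrating every column against $\nu$. Under $\nu$ the columns have the form $\sigma_ie_{c_i}$, so $P_{ij}=\sigma_i\sigma_j\mathbf 1_{c_i=c_j}$. If some vertex has odd degree, the integral is zero. Otherwise it equals
$$\prod_{\text{components }G'}\ \sum_cw_c^{v(G')},$$
where $v(G')$ is the number of vertices of $G'$. All degrees are now at least two, so a component has no more vertices than edges. Thus $2\le v(G')\le K$, and each factor vanishes by (1).

**Variance.** The error is $\Delta=\sum_{i<j}P_{ij}(x_iy_j+x_jy_i)$. Its terms are orthogonal, because negating any one column preserves the distribution. This gives the identity in (2) with
$$V=\mathbb E|P_{12}|^2=\sum_c(\mathbb E|S_{c1}|^2)^2.$$
We have $\mathbb E[|\zeta|\mid h,g]=\tau\rho=\eta$. Since $W_2$ is the mean of $bw_g$ and $w_g^0$ is constant,
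$$\mathbb E|bw_g-W_2|\le(\mathbb E|bw_g-bw_g^0|^2)^{1/2}\le\sqrt b\,\|w-w^0\|\le7\eta.$$
For $c\le b$ it follows that
$$\mathbb E|S_{c1}|^2=b^{-1}\mathbb E[|\xi|\mid h=c]\le|w_c|+16\eta/D.$$
The same bound holds for $c>b$. Hence $\sqrt V\le\|w\|+16\eta/\sqrt D\le(\sqrt2+25\eta)/\sqrt D$.

Finally, $\mathbb E\Delta^2=0$ gives $\mathbb E(\mathrm{Re}\,\Delta)^2=\frac12\mathbb E|\Delta|^2$. The time bound holds because each column has at most two nonzeros. □

**Remark** (Drawing the sketch). The vector $w$ is computed once, from the roots of one polynomial. The probabilities in Lemma 3 are sums of geometric series here, so rejection sampling draws a column in $O(\log D)$ expected operations.

**Remark** (Error of a polynomial). Let $K=D$ and let $x,y$ be unit vectors. Given everything except the signs, $\Delta$ is a Rademacher chaos of degree two with variance $v\le C$. Hypercontractivity gives $\mathbb E|\Delta|^{2k}\le(2k)^{2k}\mathbb Ev^k\le(Ck)^{2k}/D$. By Hölder's inequality, every fixed polynomial in such inner products has mean squared error $O(1/D)$.

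The next theorem shows that each feature of the construction is needed.

**Theorem 5** (Optimality). *Let $n>D$, and let $P$ be a random $n\times n$ matrix of rank at most $D$.*

*(i) If $P$ is real or Hermitian, it is not 2-exact.*

*(ii) $P$ is not $(D+1)$-exact.*

*(iii) Suppose that $P$ is 2-exact and $\mathbb E|x^\top(P-I)y|^2\le V(\|x\|^2\|y\|^2+\langle x,y\rangle^2)$ for all real $x,y$. Then $V\ge\frac2D\cdot\frac{n-D}{n+1}$.*

*(iv) Suppose that $P=S^\top S$ is 2-exact, where $S$ has $D$ rows and i.i.d. columns with one nonzero each. Then $\mathbb E|P_{11}-1|^2\ge1/(2\sqrt D)$.*

*(v) Let $S$ have i.i.d. columns $ae_h+a'e_g$, with $h,g$ as in Definition 4.1. Suppose that $a,a'$ are $N$-th roots of unity times numbers in $[0,B]$, where $N\ge2$. If $b>(4B^2)^N$, then $S$ is not $N$-exact.*

*Proof.* (i) The matrix $P-I$ equals $-I$ on the kernel of $P$, so $\|P-I\|_F^2\ge n-D$. This quantity is the polynomial $\mathrm{tr}\,(P-I)(P-I)^\top$ in the real case and $\mathrm{tr}\,(P-I)^2$ in the Hermitian case.

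(ii) A principal minor of order $D+1$ equals $0$ at $P$ and $1$ at $I$.

(iii) At most $D$ eigenvalues $\lambda_j$ of $P$ are nonzero. Exactness gives $\mathbb E\sum_j\lambda_j=\mathbb E\sum_j\lambda_j^2=n$. By Schur's inequality and $|\lambda|^2=2(\mathrm{Re}\,\lambda)^2-\mathrm{Re}(\lambda^2)$,
$$\mathbb E\|P\|_F^2\ge\mathbb E\sum_j|\lambda_j|^2\ge2n^2/D-n.$$
Thus $V(n^2+n)\ge\mathbb E\|P-I\|_F^2\ge2n^2/D-2n$.

(iv) Write a column as $ae_h$, and put $\pi_c=\Pr[h=c]$ and $\mu_c=\mathbb E[a^2\mathbf 1_{h=c}]$. From $\sum_c\mu_c^2=\mathbb EP_{12}^2=0$ we get $\|\mathrm{Re}\,\mu\|=\|\mathrm{Im}\,\mu\|$. Therefore
$$\|\pi\|\le\|\pi-\mathrm{Re}\,\mu\|+\|\mathrm{Im}\,\mu\|\le\sqrt2\,\|\mu-\pi\|.$$
By Cauchy–Schwarz, $\|\mu-\pi\|^2\le\|\pi\|_\infty\,\mathbb E|a^2-1|^2$. Hence $2\,\mathbb E|a^2-1|^2\ge\|\pi\|\ge D^{-1/2}$.

(v) Suppose that $S$ is $N$-exact. Then $\mathbb E(a^2+a'^2)=1$, so we may assume $\mathbb E|a|^2\ge1/2$. Write $P_{12}=X+X'$ according to the two halves of the rows. Since $a^N,a'^N\ge0$, we have $\mathbb EX'^N\ge0$ and
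$$\mathbb EX^N=\sum_c(\mathbb E[a^N\mathbf 1_{h=c}])^2\ge2^{-N}/b.$$
The mixed terms of $(X+X')^N$ vanish unless both hash values collide. They contribute at most $(2B^2)^N/b^2$ in modulus. Thus $\mathbb EP_{12}^N\ne0$, a contradiction. □

### 4.2 Exact `TensorSketch`

We now sketch $x^{\otimes p}$ without forming it. Lemma 3 is used a second time, to sample coordinates exactly.

**Definition 4.2: Exact `TensorSketch` Mapping**

Let $D\ge2$ be a power of two. Draw the following objects independently.

- Exact `CountSketch` matrices $S_1,\dots,S_p\in\mathbb C^{D\times n}$ and $S_0\in\mathbb C^{D\times D^p}$, with $K=D$.
- Orthogonal Walsh–Hadamard matrices $R_1,\dots,R_p$ with random column signs.
- Variables $\zeta_a$ for $a\in[D]^p$, from Lemma 3 with $K=D$, $m_k=1$, $\tau=D^{1-p}$ and $\rho=1+2/\tau$.

Define $\Pi=S_0\,\mathrm{diag}(\sqrt{\zeta_a})\,(R_1S_1\otimes\cdots\otimes R_pS_p)$.

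**Theorem 6.** *The sketch $\Pi$ is $D$-exact, and $\Pi x^{\otimes p}$ is computable in expected time $O(p(\mathrm{nnz}(x)+D\log D))$. For real unit vectors $x,y$,*
$$\mathbb E|\langle\Pi x^{\otimes p},\Pi y^{\otimes p}\rangle-\langle x,y\rangle^p|^2\le C^p/D.$$

*Proof.* Every factor is $D$-exact, so $\Pi$ is. On average $D$ of the $\zeta_a$ are nonzero, and each corresponding tensor entry costs $O(p)$ operations. This gives the time bound.

The three stages are conditionally unbiased, so their variances add. Put $X=\bigotimes_jR_jS_jx$ and $Y=\bigotimes_jR_jS_jy$. Khintchine's inequality gives $\mathbb E\|S_jx\|^4\le C$ and $\mathbb E|(R_jv)_c|^4\le3\|v\|^4/D^2$. Hence
$$\mathbb E\|X\|^2\|Y\|^2\le C^p,\qquad\mathbb E\sum_a|X_aY_a|^2\le(C/D)^p.$$
Also $\mathbb E|\zeta_a|\le3$ and $\mathbb E|\zeta_a|^2\le9D^{p-1}$.

By (2), the first stage contributes at most $(1+C/D)^p-1$. The second contributes at most $9D^{p-1}(C/D)^p$. By (2) again, the third contributes at most
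$$\frac CD\,\mathbb E\sum_{a,a'}|\zeta_a\zeta_{a'}||X_a|^2|Y_{a'}|^2\le\frac CD\big(9C^p+9D^{p-1}(C/D)^p\big).$$
Each is at most $C^p/D$ after enlarging $C$. □

### 4.3 Exact `SparseStack`

High-probability guarantees for arbitrary inputs need more than two nonzeros per column. We obtain them by stacking.

**Definition 4.3: Exact `SparseStack` Mapping**

Let $s=2t$ and $D=sb$. By Lemma 1 with $\beta=1/t$, choose $v_1,\dots,v_t$ such that
$$\sum_lv_l=1,\qquad\sum_lv_l^k=0\quad(2\le k\le t),\qquad|v_l|\le5/t.\tag{5}$$
Let $S_1,\dots,S_t$ be independent Exact `CountSketch` matrices with $2b$ rows and $K=2b$. The sketch $S$ stacks the blocks $\sqrt{v_l}\,S_l$.

**Lemma 7.** *Let $P_1,\dots,P_t$ be i.i.d. $K$-exact matrices with finite moments, where $K\ge1$. Under (5), the matrix $\sum_lv_lP_l$ is $\max(K,t)$-exact.*

*Proof.* For a linear functional $\phi$, define cumulants $\kappa_k$ by the formal series $\log\mathbb Ee^{z\phi(P_1-I)}=\sum_k\kappa_kz^k/k!$. Powers of linear functionals span the homogeneous polynomials. Thus $K$-exactness is equivalent to $\kappa_1=\dots=\kappa_K=0$ for every $\phi$. The $k$-th cumulant of $\phi(\sum_lv_lP_l-I)$ is $\kappa_k\sum_lv_l^k$, which vanishes for $k\le\max(K,t)$. □

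**Theorem 8** (Comparison with the real sketch). *Exact `SparseStack` is $\max(2b,t)$-exact, and this degree is at least $\sqrt D$. Let $T$ be a real `SparseStack` with the same $s$ and $b$. For every seminorm on $\mathbb C^{n\times n}$ and every $q\ge1$,*
$$\|S^\top S-I\|_{L^q}\le C\,\|T^\top T-I\|_{L^q}.$$

*Proof.* Exactness follows from Lemma 7.

The matrix $S$ is obtained from $T$ by multiplying the entry of column $i$ in block $m\in[s]$ by a number $a_{mi}$. These numbers are independent of the signs, and their moduli are at most an absolute constant $B$. The diagonal of $S^\top S$ equals $\sum_lv_l=1$. Hence $S^\top S-I=Q(a)$, where
$$Q(a)=\frac1s\sum_m\sum_{i\ne j}a_{mi}a_{mj}\,\sigma_{mi}\sigma_{mj}\,\mathbf 1_{h_m(i)=h_m(j)}\,e_ie_j^\top.$$
Also $T^\top T-I=Q(\mathbf 1)$.

Condition on the hash values and on $a$. For a real array $u$ with entries in $[-B,B]$, the quantity $\|Q(u)\|_{L^q}$ is convex in each entry separately. Its maximum is therefore attained when all entries are $\pm B$. There it equals $B^2\|Q(\mathbf 1)\|_{L^q}$, by symmetry of the signs. For $a=u+\mathrm iu'$ we have
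$$Q(a)=Q(u)-Q(u')+\tfrac{\mathrm i}2\big(Q(u+u')-Q(u-u')\big).$$
The entries of $u\pm u'$ are at most $\sqrt2B$ in modulus, so $\|Q(a)\|_{L^q}\le4B^2\|Q(\mathbf 1)\|_{L^q}$. Take $q$-th powers and remove the conditioning. □

### 4.4 Concentration Analysis

We pass from polynomials to analytic functions, in the notation of Definition 3. The first lemma is a moment bound for the real sketch, proved in Appendix A.2. The second shows that, for an exact sketch, the moment that controls the failure probability also controls the bias.

**Lemma 9.** *Let $T$ be a real `SparseStack` with $D=sb$ rows. Let $q\ge2$ be even, and suppose that $\theta=(d+q)/D+q/s\le1$. Then $\|U^\top(T^\top T-I)U\|_{L^q}\le128\,d^{1/q}\sqrt\theta$.*

**Lemma 10.** *Let $P$ be $(q-1)$-exact, and let $\mathcal E=\{\|Z\|\le r/2\}$. Let $F$ be a holomorphic map from $\mathcal B_r(H)$ to a finite-dimensional normed space, with $\|F\|\le M$. Then*
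$$\big\|\mathbb E[(F(\widehat H)-F(H))\mathbf 1_{\mathcal E}]\big\|\le M\,\mathbb E(2\|Z\|/r)^q.$$

*Proof.* Expand $F(\widehat H)-F(H)=\sum_{k\ge1}F_k(Z)$ in homogeneous polynomials, and put $u=2\|Z\|/r$. Cauchy's estimate gives $\|F_k(Z)\|\le M2^{-k}u^k$ for all $Z$. By exactness, $\sum_{k<q}F_k(Z)$ has mean zero. The expectation in the statement therefore equals
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{k\ge q}F_k(Z)-\mathbf 1_{\mathcal E^c}\sum_{k<q}F_k(Z)\Big].$$
We have $u\le1$ on $\mathcal E$ and $u>1$ on $\mathcal E^c$. In both cases the integrand has norm at most $Mu^q$. □

**Theorem 11** (Bias of analytic functions). *Let $0<r\le1$ and $0<\delta\le1/2$. Let $S$ be an Exact `SparseStack` with*
$$D\ge Cr^{-2}\big(d+\log(1/\delta)\big),\qquad s\ge Cr^{-2}\log(d/\delta).$$
*For every $A$, the event $\mathcal E=\{\|Z\|\le r/2\}$ has probability at least $1-\delta$. Every holomorphic $F$ on $\mathcal B_r(H)$ with $\|F\|\le M$ satisfies*
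$$\big\|\mathbb E[F(\widehat H)\mid\mathcal E]-F(H)\big\|\le\delta M.$$

*Proof.* Let $q$ be the least even integer with $q\ge\log_2(2d/\delta)$. Since $t=s/2\ge q$, the sketch is $q$-exact. Theorem 8 and Lemma 9 give $\|Z\|_{L^q}\le r/4$. Hence $\mathbb E(2\|Z\|/r)^q\le2^{-q}\le\delta/2$. Apply Markov's inequality and Lemma 10, and divide by $\Pr[\mathcal E]\ge1/2$. □

This proof uses only $t$-exactness. It remains valid with $\xi=1/2$ throughout, so the weights (5) can also be applied to a real `SparseStack` that has already been computed.

**Corollary 12** (Inversion bias). *Take $r=1/2$. Simultaneously for all $\lambda\ge0$,*
$$(1-2\delta)(H+\lambda I)^{-1}\preceq\mathbb E\big[\mathrm{Re}\,(\widehat H+\lambda I)^{-1}\mid\mathcal E\big]\preceq(1+2\delta)(H+\lambda I)^{-1}.$$
*On $\mathcal E$, the estimator lies between $\frac23(H+\lambda I)^{-1}$ and $\frac43(H+\lambda I)^{-1}$.*

*Proof.* Let $F(Y)=(H+\lambda I)^{1/2}(Y+\lambda I)^{-1}(H+\lambda I)^{1/2}$. Then $F(Y)=(I+E)^{-1}$, where $\|E\|\le\|H^{-1/2}(Y-H)H^{-1/2}\|$. Thus $\|F\|\le2$ on $\mathcal B_{1/2}(H)$, and $\|F(\widehat H)-I\|\le1/3$ on $\mathcal E$. Apply Theorem 11. The real part of $F(\widehat H)$ is symmetric, and taking real parts does not increase the norm. □

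Conditioning on a likely event is the convention of Dereziński et al. (2021). It is needed because a discrete sketch can be singular.

| Sketch | Rows | Oblivious | Functions covered |
|---|---|---|---|
| Dense sub-Gaussian | $O(d+\sqrt d/\delta)$ | yes | inverse |
| Leverage score sparsified | $O(d\log(d/\delta)+\sqrt d/\delta)$ | no | inverse |
| Exact `SparseStack` | $O(d+\log(1/\delta))$ | yes | all bounded analytic |

Table 1: **Rows sufficient for bias $\delta$.** The first two lines are from Dereziński et al. (2021). The last sketch is applied in time $O(\mathrm{nnz}(A)\log(d/\delta))$.

Removing the bias can also reduce the total error of a single run by a polynomial factor.

**Theorem 13** (Preservation of a nonlinear statistic).

*(i) Let $0<\varepsilon,\delta\le1/2$ and $D\ge C(d+\varepsilon^{-2}\log(1/\delta))$. Let $P=G^\top\mathrm{diag}(v)G$, where $G\in\mathbb R^{D\times n}$ is standard Gaussian and $v$ satisfies (5) with $t=D$. For every $A$ and every holomorphic $F:\mathcal B_{1/2}(H)\to\mathbb C$ with $|F|\le1$, we have $|F(\widehat H)-F(H)|\le\varepsilon$ with probability at least $1-\delta$.*

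*(ii) Let $2\le d\le D$ and $n\ge4D$. Let $P$ be any random Hermitian matrix of rank at most $D$, for example a real symmetric one. There are $A$ and $F$ as in (i) such that $|F(\widehat H)-F(H)|\ge c_0d/D$ with probability at least $1/2$.*

For $\varepsilon=d^{-1/2}$ and constant $\delta$, this is $O(d)$ rows against $\Omega(d^{3/2})$. The sketch in (i) stores only the real matrix $GA$.

*Proof.* (i) We locate the mean by exactness and then apply Gaussian concentration.

Let $\Gamma=GU$, with rows $\gamma_l$. Then $Z=\sum_lv_l(\gamma_l\gamma_l^\top-I)$. Its real and imaginary parts have coefficients at most $5/D$. Bernstein's inequality on a $1/4$-net, as in Vershynin (2018, Theorem 4.6.1), gives
$$\|Z\|_{L^q}\le C\big(\sqrt{(d+q)/D}+(d+q)/D\big).$$
This is at most $1/8$ for $q=\lfloor c_0D\rfloor$. The set $\Omega=\{\Gamma:\|Z\|\le1/4,\ \|\Gamma\|\le3\sqrt D\}$ therefore satisfies $\Pr[\Omega^c]\le2^{-q}+e^{-D/2}$.

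By Cauchy's estimate, $f=F(\widehat H)-F(H)$ is a $4$-Lipschitz function of $Z$ on $\{\|Z\|\le1/4\}$. On $\Omega$, the matrix $Z$ is a $30/\sqrt D$-Lipschitz function of $\Gamma$. Extend $\mathrm{Re}f$ and $\mathrm{Im}f$ from $\Omega$ to $120/\sqrt D$-Lipschitz functions bounded by $2$.

By Lemma 7, $P$ is $D$-exact. Lemma 10 then shows that the extensions have means at most $2^{-q}+4\Pr[\Omega^c]\le\varepsilon/4$ in absolute value. Each deviates from its mean by more than $\varepsilon/4$ with probability at most $2e^{-c_0\varepsilon^2D}$. A union bound with $\Omega^c$ proves (i).

(ii) Take $H=I$ and $F(Y)=\frac4d\mathrm{tr}(Y-I)^2$, which is bounded by $1$ on $\mathcal B_{1/2}(I)$. Since $Z$ is Hermitian, $F(\widehat H)\ge\frac4d\|\mathrm{Re}\,Z\|_F^2$.

Let $B$ be the leading $4D\times4D$ block of $\mathrm{Re}\,P-I$. Since $\mathrm{Re}\,P$ has rank at most $2D$, we have $\|B\|_F^2\ge2D$. Draw a standard Gaussian matrix $X=[X_1,X_2]\in\mathbb R^{4D\times d}$ with at least $d/3$ columns in each part. Let $A$ be $X(X^\top X)^{-1/2}$, padded with zero rows. Then
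$$\|\mathrm{Re}\,Z\|_F\ge\|X_1^\top BX_2\|_F/\|X\|^2.$$

A nonzero nonnegative quadratic form $Q$ in Gaussian variables satisfies $\mathbb Ee^{-\lambda Q}\le(1+2\lambda\mathbb EQ)^{-1/2}$. Hence $\Pr[Q\le\mathbb EQ/200]\le\sqrt{e/200}<1/8$. Apply this first to $\|BX_2\|_F^2$, and then to $\|X_1^\top BX_2\|_F^2$ given $X_2$. Also $\|X\|\le6\sqrt D$, except with probability $e^{-2D}$. So $\|\mathrm{Re}\,Z\|_F^2\ge c_0d^2/D$ with probability above $1/2$, and some fixed $X$ achieves this probability. □

## 5 Conclusion

Higher-order roots of unity cancel as many moments of a sketch as its rank permits, at the price of one extra nonzero per column. Real and Hermitian sketches cannot cancel even the second moment.

The results are theoretical. The constants for $K=D$ are large, and we have not run experiments or analyzed rounding errors. Three questions remain open.

- Can the stacked sketch be exact to degree $\Omega(D)$ at every sparsity while keeping the comparison in Theorem 8?
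- Can the factor $C^p$ in Theorem 6 be made polynomial in $p$ at the same running time?
- Does Theorem 13(i) hold for a sketch with logarithmic column sparsity?

## References

T. D. Ahle, M. Kapralov, J. B. T. Knudsen, R. Pagh, A. Velingker, D. P. Woodruff, and A. Zandieh. Oblivious sketching of high-degree polynomial kernels. *SODA*, 2020.

Anonymous. Variance reduction in sketching algorithms via complex random variables. Manuscript under review.

J. D. Buchholtz. Sums of powers of complex numbers. *J. Math. Anal. Appl.*, 17, 1967.

N. Cesa-Bianchi, S. Shalev-Shwartz, and O. Shamir. Online learning of noisy data with kernels. *COLT*, 2010.

W. Chang and A. K. Kuchibhotla. Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470, 2026.

M. Charikar, K. Chen, and M. Farach-Colton. Finding frequent items in data streams. *Theoret. Comput. Sci.*, 312, 2004.

M. Dereziński, Z. Liao, E. Dobriban, and M. W. Mahoney. Sparse sketches with small inversion bias. *COLT*, 2021.

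M. Dereziński and M. K. Warmuth. Unbiased estimates for linear regression via volume sampling. *NeurIPS*, 2017.

C. B. Freksen, L. Kamma, and K. G. Larsen. Fully understanding the hashing trick. *NeurIPS*, 2018.

S. Ganguly. Taylor polynomial estimator for estimating frequency moments. arXiv:1506.01442, 2015.

S. Garg, K. Tan, and M. Dereziński. Distributed least squares in small space via sketching and bias reduction. arXiv:2405.05343, 2024.

S. Gunn. How to sketch a learning algorithm. arXiv:2604.07328, 2026.

D. Heidary. SparseStack is an optimal oblivious subspace embedding. arXiv:2609.02978, 2026.

D. M. Kane, K. Mehlhorn, T. Sauerwald, and H. Sun. Counting arbitrary subgraphs in data streams. *ICALP*, 2012.

D. M. Kane and J. Nelson. Sparser Johnson–Lindenstrauss transforms. *J. ACM*, 61, 2014.

C. Niu, S. Garg, M. Dereziński, and Z. Liao. Debiasing random oblique projections for subsampled OLS and fast CUR in high dimensions. arXiv:2605.24955, 2026.

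N. Pham and R. Pagh. Fast and scalable polynomial kernels via explicit feature maps. *KDD*, 2013.

L. L. Salcedo. Representation of complex probabilities. *J. Math. Phys.*, 38, 1997.

A. Sharma, M. A. Khan, R. Pratap, and K. Kang. Improving TensorSketch using complex random variables. arXiv:2608.10523, 2026.

L. A. Stefanski. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Comm. Statist. Theory Methods*, 18, 1989.

G. Szegő. Über eine Eigenschaft der Exponentialreihe. *Sitzungsber. Berl. Math. Ges.*, 23, 1924.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

J. Wacker, M. Kanagawa, and M. Filippone. Improved random features for dot product kernels. *JMLR*, 25, 2024.

D. Weingarten. Complex probabilities on $R^N$ as real probabilities on $C^N$ and an application to path integrals. *Phys. Rev. Lett.*, 89, 2002.

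## A Proofs of supporting lemmas

### A.1 Weights and roots of unity

*Proof of Lemma 1.* Let $f(z)=\exp(-\sum_{k\le K}\mu_kz^k/k)$. Write its Taylor polynomial of degree $K$ as $Q(z)=\prod_{j=1}^K(1-v_jz)$, allowing $v_j=0$. Comparing logarithms gives $\sum_jv_j^k=\mu_k$ for $k\le K$.

The coefficients of $f$ are dominated in modulus by those of $(1-\beta z)^{-K}$, which equals $2^K$ at $z=1/(2\beta)$. For $|z|\le1/(5\beta)$ we therefore have
$$|f(z)-Q(z)|\le(2/5)^{K+1}2^K<(4/5)^K\le|f(z)|.$$
So $Q$ has no zero in this disc, and $|v_j|\le5\beta$. □

*Proof of Lemma 2.* Keep $(D-K)/2$ entries from each half of $w^0$. Their power sums are $1-K/D$ for $k=1$, zero for $k=2$, and at most $D(\sqrt2/D)^k$ in modulus for $k\ge3$.

For (1) to hold, the other $K$ entries must have power sums $\mu_1=K/D$, $\mu_2=0$, and the negatives of the above for $3\le k\le K$. These satisfy $|\mu_k|\le K\beta^k$ with $\beta=\sqrt2/(\eta^2D)$. Lemma 1 supplies such entries, of modulus at most $5\beta\le8/(\eta^2D)$. Finally, $\|w-w^0\|^2\le K(6\beta)^2=72\eta^2/D$. □

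*Proof of Lemma 3.* Let $N=2K+1$. For each $N$-th root of unity $\omega$, set
$$\Pr[\zeta=\rho\omega]=\frac1N\Big(\tau+2\,\mathrm{Re}\sum_{k=1}^Km_k(\rho\omega)^{-k}\Big).$$
These numbers are nonnegative and sum to $\tau$. Put the remaining mass at zero. For $1\le j\le K$, multiply by $(\rho\omega)^j$ and sum over $\omega$. Since $j+k<N$, the only surviving term is $m_j$. □

### A.2 Proof of Lemma 9

We reduce to a matrix with independent entries, and then bound it as a multiplication operator. Let $u_i\in\mathbb R^d$ be the rows of $U$, and let $T_i$ be the columns of $T$.

**Reduction.** The error $\sum_{i\ne j}\langle T_i,T_j\rangle u_iu_j^\top$ is four times the average, over subsets $J\subseteq[n]$, of the same sum restricted to $i\in J$ and $j\notin J$. Replace the columns outside $J$ by those of an independent copy $T'$. The missing terms have conditional mean zero, so Jensen's inequality bounds the $L^q$ norm of the error by $4\|(TU)^\top(T'U)\|_{L^q}$.

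Let $X,X'$ be independent $D\times n$ arrays of i.i.d. symmetric $\{0,\pm1\}$ variables, each nonzero with probability $1/b$. In each block of each column of $X$, keep one uniformly chosen nonzero entry. If there is none, use a uniform signed basis vector. The result has the law of $\sqrt s\,T$. By symmetry, $\mathbb E[X\mid T]=\kappa\sqrt s\,T$ with $\kappa=1-(1-1/b)^b\ge1/2$. Treat $X'$ in the same way.

By Jensen's inequality, it now suffices to prove
$$\|Y\|_{L^q}\le8\,d^{1/q}s\sqrt\theta,\qquad Y=(XU)^\top(X'U).$$

**Operators.** For one entry $x$, use the orthonormal basis $\varphi_0=1$, $\varphi_1=\sqrt b\,x$ and $\varphi_2\propto x^2-1/b$, omitting $\varphi_2$ if $b=1$. Multiplication by $x$ equals $b^{-1/2}(a+a^*)+k$. Here $a$ sends $\varphi_1$ to $\varphi_0$ and kills the other basis vectors. The operator $k$ kills $\varphi_0$, and exchanges $\varphi_1$ and $\varphi_2$ with factor $\sqrt{1-1/b}$.

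In the product basis, call a position *occupied* if its state is not $\varphi_0$. Let $N_r$ and $N_r'$ count the occupied positions in row $r$ of the two arrays. Let $\mathcal V$ be the span of the states with at most $q$ occupied positions in each array.

For $\psi\in\mathcal V\otimes\mathbb R^d$, put $\psi_i=u_i^\top\psi$, so that $\sum_i\|\psi_i\|^2=\|\psi\|^2$. Then $XU\psi=b^{-1/2}(L^-\psi+L^+\psi)+L^0\psi$, where
$$(L^-\psi)_r=\sum_ia_{ri}\psi_i,\qquad(L^+\psi)_r=\sum_ia^*_{ri}\psi_i,\qquad(L^0\psi)_r=\sum_ik_{ri}\psi_i.$$
Primes denote the corresponding operators for $X'$. We need four bounds on $\mathcal V\otimes\mathbb R^d$.

(a) $\|L^0\|^2\le q$. This operator preserves the occupied set, so we may fix that set. Cauchy–Schwarz then gives $\|(L^0\psi)_r\|^2\le N_r\|\psi\|^2$. Sum over $r$.

(b) $\|L^+\|^2\le D+q$. Fix the value of $N_r$ in the input. Each basis state of $(L^+\psi)_r$ receives at most $N_r+1$ terms. Hence $\|(L^+\psi)_r\|^2\le\langle\psi,(N_r+1)\psi\rangle$. Sum over $r$.

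(c) $|\langle L^+\chi,L'^+\psi\rangle|\le2q\|\chi\|\|\psi\|$. The vector $(L^+\chi)_r$ is supported on $N_r\ge1$, and $L'^+$ preserves $N_r$. In the $r$-th term we may thus replace $\psi$ by $\mathbf 1_{N_r\ge1}\psi$, and likewise $\chi$ by $\mathbf 1_{N_r'\ge1}\chi$. Now use the row bound in (b), Cauchy–Schwarz, and $\sum_r\mathbf 1_{N_r\ge1}(N_r'+1)\le2q$.

(d) $\|L^-\|^2\le d+q$. For $f=(f_r)\in\mathcal V^D$, the adjoint is $\sum_{r,i}a_{ri}^*f_r\otimes u_i$. In its squared norm, the diagonal terms sum to at most $d\|f\|^2$. Operators at distinct positions commute, so the other terms are
$$\langle u_i,u_j\rangle\,\langle a_{r'j}f_r,a_{ri}f_{r'}\rangle,\qquad(r,i)\ne(r',j).$$
This expression is nonnegative when $(r,i)=(r',j)$, so including those terms only increases the sum. With $g_{rr'}=\sum_ja_{r'j}f_r\otimes u_j$, the full sum is
$$\sum_{r,r'}\langle g_{rr'},g_{r'r}\rangle\le\sum_{r,r'}\|g_{rr'}\|^2\le\sum_{r,r',j}\|a_{r'j}f_r\|^2\le q\|f\|^2.$$

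**Conclusion.** Put $\ell=\sqrt{(d+q)/b}+\sqrt q$, so that $\ell^2\le2s\theta$. By (a)–(d), the compression of multiplication by $Y$ to $\mathcal V\otimes\mathbb R^d$ has norm at most
$$2q/b+2\ell\sqrt{(D+q)/b}+\ell^2\le2s\theta+4s\sqrt\theta+2s\theta\le8s\sqrt\theta.$$
Each factor $Y$ or $Y^\top$ occupies at most one new position in each array. Starting from a constant function, $q$ factors therefore stay in $\mathcal V\otimes\mathbb R^d$. Hence
$$\mathbb E\|Y\|^q\le\mathbb E\,\mathrm{tr}(Y^\top Y)^{q/2}\le d\,(8s\sqrt\theta)^q.\qquad\square$$
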